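\documentclass{amsart}
\usepackage{amssymb,mathtools}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\DeclareMathOperator{\rank}{rank}
\newcommand{\F}{\mathbb F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\ten}[1]{\langle#1\rangle}
\newcommand{\eps}{\varepsilon}

\title{Nearly MDS Parity Checks for Recursive Strassen}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Apply a bilinear algorithm with $r$ linearly independent products recursively
for $k$ levels, and give each of the $r^k$ products to one worker.
We add backup workers, one multiplication each, to repair \emph{all} products
lost to stragglers.
Lagrange interpolation does this from any $2r^k-1$ replies.
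We remove the factor two as $k\to\infty$.

For Strassen's algorithm the results read as follows.
(A)~Over an infinite field, any number of backups can be added so that
any $7^k+O(\rho^k)$ workers determine all $7^k$ products, where $\rho<7$.
(B)~Over every field, if workers straggle independently with probability $p$,
then hiring $(1+o(1))7^k/(1-p)$ workers is enough with high probability.
This is the capacity of the erasure channel.

Both results hold whenever the left factors of the algorithm are linearly
dependent and so are the right factors.
That covers every algorithm for $\ell\times m$ by $m\times n$ matrices
with $\ell,n\ge2$.
If the hypothesis fails, and each side spans at least two dimensions,
the factor two is asymptotically necessary for codes with at least $4r^k$ workers.
The constants are very large, and all counts are relative to the given
algorithm, not to the bilinear rank of matrix multiplication.
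\end{abstract}

\maketitle

\section{Introduction}

Strassen's algorithm \cite{Str69} turns one product of $2^k\times2^k$ block
matrices into $7^k$ products of blocks.
These can be computed in parallel: a \emph{manager} forms the linear
combinations, and each \emph{worker} multiplies one pair.
Workers that answer late or never are called \emph{stragglers}.
To avoid waiting for them, the manager hires backup workers,
from whose answers it can work out the missing products.

If $7^k$ symbols were merely being stored, the cost of protection would be known.
An MDS code tolerates $f$ erasures with $f$ backups,
and a code of rate $1-p-o(1)$ tolerates random erasures of density $p$.
Both rely on adding up the symbols to form checksums.
A worker, however, returns one product,
and a sum of products is seldom a product.
This paper shows that in a deep recursion the obstacle costs asymptotically nothing.

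\subsection{Coded fast multiplication}

Checksums for matrix products originate with Huang and Abraham \cite{HA84}.
Polynomial-based codes \cite{DFH20,YMA20} later made it possible
to hire any number of workers and wait for a fixed number of them,
the \emph{recovery threshold}.

In \cite{YMA20}, Yu, Maddah-Ali, and Avestimehr protect an arbitrary algorithm
with $R$ products.
They pass one polynomial through the $R$ left factors and another through
the $R$ right factors, and let the workers evaluate the product polynomial.
Any $2R-1$ replies determine all $R$ products.
When the factors are independent variables, this threshold is optimal.
We refer to this scheme as \emph{Lagrange coding}.

In \cite{WD20}, Wang and Duursma ask what can be done with fewer workers,
in what they call the high-rate region.
Their Pluto codes keep the products of a fast algorithm and append checksums
derived from $g(AB)h=(gA)(Bh)$.
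Such a checksum is a dot product, so it occupies several workers:
two for one level of Strassen, and $2^k$ for $k$ levels.
Alternatively the checked algorithm can be nested like a product code
\cite{Eli54}, which multiplies the number of workers by at least $9/7$ per level.
They also propose to judge a code by its \emph{recovery count},
the number of replies needed when the workers finish in random order,
and they estimate this count by simulation.

Other schemes are tailored to Strassen as well.
In \cite{GA22}, two different algorithms check each other.
In \cite{BNS20}, lost products are recomputed.
Recently, \cite{Spi26} avoids recomputation with about $2^k$ extra processors
per fault.
To our knowledge, no earlier code repairs a constant fraction of Strassen's
products with fewer than about $2\cdot7^k$ workers.

\subsection{Beyond the factor two}

Call an algorithm \emph{slack} if its left factors satisfy a linear relation
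and its right factors satisfy one too.
Every algorithm for $\ell\times m$ by $m\times n$ matrices with $\ell,n\ge2$
is slack.
Fix a slack algorithm with $r$ linearly independent products,
and recurse for $k$ levels.
We prove the following, with a constant $\delta>0$ that depends on the algorithm.

\begin{itemize}
\item \emph{Checksums have unit price} (Theorem~\ref{thm:unit}).
Over every field, take up to $2^{\delta k}$ unrelated runs of the recursion
and add up their lists of products.
The $r^k$ sums can be computed with $(1+O(2^{-\delta k}))r^k$ multiplications.
\item \emph{Worst-case stragglers} (Theorem~\ref{thm:mds}).
Over an infinite field, the $r^k$ products extend to a code of any length
in which any $(1+O(2^{-\delta k}))r^k$ workers determine all of them.
So $f$ stragglers cost $f+o(r^k)$ backups, uniformly in $f$.
\item \emph{Random stragglers} (Theorem~\ref{thm:capacity}).
Over every field, the products extend to a code that achieves
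the erasure capacity and has recovery count $(1+o(1))r^k$ with high probability.
\end{itemize}
Slackness is the right hypothesis.
Corollary~\ref{cor:dichotomy} shows that, over an infinite field, with at least
$4r^k$ workers, and apart from one trivial family,
the best threshold divided by $r^k$ tends to $1$ for slack algorithms
and to $2$ for all others.

The proof exploits a product code that is present before any checksum is added:
the factors of the recursion obey a parity check along every axis.
These checks let us hide extra inputs in the factors,
and so trade long dot products for much shorter ones.
Short dot products, in turn, are nearly free next to a large outer product.
A recursion contains no outer product as it stands.
We create one at the price of a long dot product, and then shorten the latter.

Several ingredients are borrowed.
Hiding a dot product in the slack of an algorithm is the idea of Sch\"onhage
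\cite{Sch81} and of the Coppersmith--Winograd speedup theorem \cite{CW82};
see \cite{AL26} for a recent generalization.
Cutting a Kronecker power into a sparse part and a small shared part
is familiar from matrix rigidity \cite{AW17}, and related cuts are applied to
Sch\"onhage's identity in \cite{AV26,Lee26}.
That thin matrix products cost little more than their output size
goes back to \cite{BD76,Cop82}; see \cite{Lee26} for the recent state.
Our version of this fact combines Pan's aggregation \cite{Pan84},
a variant of the simultaneous double product construction \cite{CKSU05},
and disjoint repair groups as in \cite{FVY15}.
Section~\ref{sec:mds} also uses the cross subspace alignment of Jia and Jafar
\cite{JJ21}.
Every lemma is proved here.

Two limitations should be stated at the outset.
First, we protect all products of a \emph{given} recursion.
A manager who wants only $AB$, and may switch algorithms, will for large $k$
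use fewer than $7^k$ workers by Lagrange coding a faster one
(over $\mathbb C$ the exponent is at most $9/4$ \cite{Ope26}).
We do not improve the threshold $2\rank\ten{n,n,n}-1$ in terms of the true rank.
Second, our $\delta$ is tiny, and the codes are of no use
at the sizes simulated in \cite{WD20}.

\subsection{Complexity convention}

We adopt the cost model of \cite{WD20}.
Linear operations over the field $\F$ are free.
A worker multiplies one linear form in the left input
by one linear form in the right input.
All our identities are bilinear with coefficients in $\F$,
so they stay valid when the entries are themselves matrices.
Constants in $O(\cdot)$ depend only on the base algorithm,
and in section~\ref{sec:random} also on $p$.
We write $[n]=\{1,\dots,n\}$.

\subsection{Organization of the paper}

Section~\ref{sec:setup} describes a recursion as a pair of product codes.
Section~\ref{sec:shorten} shortens dot products.
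Section~\ref{sec:unit} removes them, which gives checksums at unit price.
Section~\ref{sec:mds} builds the nearly MDS codes.
Section~\ref{sec:random} treats random stragglers.
Section~\ref{sec:converse} proves the converse.

\section{Recursion as a Product Code}\label{sec:setup}

Strassen's seven left factors and seven right factors are
\begin{align*}
x&=(A_{11}{+}A_{22},\ A_{21}{+}A_{22},\ A_{11},\ A_{22},\
    A_{11}{+}A_{12},\ A_{21}{-}A_{11},\ A_{12}{-}A_{22}),\\
y&=(B_{11}{+}B_{22},\ B_{11},\ B_{12}{-}B_{22},\ B_{21}{-}B_{11},\
    B_{22},\ B_{11}{+}B_{12},\ B_{21}{+}B_{22}).
\end{align*}
The workers compute the coordinatewise product $x\circ y$.
Observe that $x_1=x_3+x_4$ and $y_1=y_2+y_5$.
One such relation on each side is all that we will use.

\begin{dfn}
An \emph{algorithm} $S$ with $r$ products is a pair of linear codes
$\cA,\cB\subseteq\F^r$ such that the bilinear forms
$x_1y_1,\dots,x_ry_r$ on $\cA\times\cB$ are linearly independent.
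We also write $S$ for the map $(x,y)\mapsto x\circ y$ on $\cA\times\cB$.
It is \emph{slack} if $\cA\ne\F^r$ and $\cB\ne\F^r$.
\end{dfn}

A matrix multiplication algorithm gives such a pair:
$\cA$ and $\cB$ are the sets of values of its left and right factors.
(If its products are linearly dependent, discard the redundant ones first.)

\begin{pro}
Every algorithm that multiplies $\ell\times m$ by $m\times n$ matrices,
with $\ell,n\ge2$, is slack.
\end{pro}

\begin{proof}
If $\cA=\F^r$, some $A\ne0$ has exactly one nonzero left factor.
The linear map $B\mapsto AB$ then has rank at most one.
But its rank is $n\cdot\rank A\ge2$.
The argument for $\cB$ is symmetric.
\end{proof}

The $k$-level recursion $S^{\otimes k}$ is the algorithm with the product codes
$\cA^{\otimes k}$ and $\cB^{\otimes k}$.
Its $r^k$ products are linearly independent.
A \emph{code} for $S^{\otimes k}$ is a list of $N$ workers,
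and it is \emph{systematic} if the list contains those $r^k$ products.
A set of workers \emph{suffices} if every one of the $r^k$ products
is a linear combination of theirs.
The code has \emph{threshold} $K$ if every $K$ workers suffice.
Fewer than $r^k$ workers never suffice.

\subsection{Bookkeeping}

For bilinear maps, $f\preceq g$ means that $f$ can be computed from one call
to $g$ with linear maps before and after.
This relation is preserved by tensor products.
Let $\ten c$ be the coordinatewise product on $\F^c$,
and let $\ten{\ell,m,n}$ be matrix multiplication.
The rank of $f$ is the least $c$ with $f\preceq\ten c$.
The map $\ten c\otimes f$ consists of $c$ unrelated copies of $f$,
and $\ten{1,\mu,1}\otimes f$ adds up the outputs of $\mu$ unrelated copies.
A bilinear \emph{form} of matrix rank at most $s$
is a dot product of length $s$.

We create outer products with the relation
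\begin{equation}\label{eq:expose}
\ten{\kappa^2}\preceq\ten{\kappa,\kappa^2,\kappa}
=\ten{\kappa,1,\kappa}\otimes\ten{1,\kappa^2,1}.
\end{equation}
To see it, put $x_{ij}$ in row $i$ and column $(i,j)$ of the left matrix,
put $y_{ij}$ in row $(i,j)$ and column $j$ of the right matrix,
and fill in zeros.
The $(i,j)$ entry of the product is $x_{ij}y_{ij}$.

Until section~\ref{sec:converse}, $S$ is a fixed slack algorithm.
We write
\[
\mu\xrightarrow{\;k,\ \eps\;}s
\quad\text{if}\quad
\ten{1,\mu,1}\otimes S^{\otimes k}\preceq\ten c\otimes\ten{1,s,1}
\ \text{ for some }c\le(1+\eps)r^k.
\]
In words, $k$ levels of recursion shorten dot products from length $\mu$
to length $s$ while increasing their number by a factor of at most $1+\eps$.

\begin{lem}\label{lem:book}
The following rules hold.
\begin{enumerate}
\item[(a)] An arrow stays valid if $k$ increases, if $\mu$ decreases,
or if $\mu$ and $s$ are multiplied by the same positive integer.
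\item[(b)] If $\mu\xrightarrow{k,\,\eps}s$ and $s\xrightarrow{k',\,\eps'}s'$,
then $\mu\xrightarrow{k+k',\,\eps+\eps'+\eps\eps'}s'$.
\item[(c)] If $\ten L\otimes f\preceq\ten c\otimes g$ and $r^h\ge L/\eps$,
then $f\otimes S^{\otimes h}\preceq\ten{c'}\otimes g$
for some $c'\le(1+\eps)r^hc/L$.
\end{enumerate}
\end{lem}

\begin{proof}
For (a), tensor with $S\preceq\ten r$, set inputs to zero,
or tensor with a dot product.
For (b), apply the two relations in turn.
For (c), use $S^{\otimes h}\preceq\ten{r^h}$ and split the $r^h$ copies of $f$
into $\lceil r^h/L\rceil\le(1+\eps)r^h/L$ batches of size at most $L$.
\end{proof}

\section{Shortening Dot Products}\label{sec:shorten}

Fix $j$ so large that $n=r^j$ and $d=(r-1)^j$ satisfy $d\le n/100$.
The codes $\cX=\cA^{\otimes j}$ and $\cY=\cB^{\otimes j}$
of $G=S^{\otimes j}$ lie in $\F^n$, and by slackness they have dimension
at most $d$.
Put $b=\lceil n/5\rceil$ and $L=16n$.
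Since $n\ge100$, we have $2b\le n-2d$.

\subsection{Line sums}

Consider the map
\[
f=\ten L\otimes\ten{1,2b,1}\otimes G^{\otimes(L-1)}.
\]
Its inputs are arrays $X_{\sigma,i}\in\cX^{\otimes(L-1)}$
and $Y_{\sigma,i}\in\cY^{\otimes(L-1)}$, for $\sigma\in[L]$ and $i\in[2b]$.
A line of the grid $[n]^L$ parallel to axis $\sigma$ is specified by
its other $L-1$ coordinates.
We may therefore regard $X_{\sigma,i}$ and $Y_{\sigma,i}$ as functions
on such lines.
Then $f$ has one output for each axis-parallel line $\lambda$, namely
\[
f_\lambda=\sum_{i=1}^{2b}X_{\sigma,i}(\lambda)Y_{\sigma,i}(\lambda),
\qquad\text{where $\sigma$ is the direction of $\lambda$.}
\]
There are $c=Ln^{L-1}=16n^L$ outputs.

\begin{lem}\label{lem:lines}
There is a pool of $c/16$ bilinear forms of rank at most one with this property:
every $f_\lambda$ is the sum of $n$ members of the pool
and a remainder of rank at most $d$.
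\end{lem}

\begin{proof}
The standard pairing on $\cY^\perp\times\cX^\perp$
has left kernel $\cY^\perp\cap\cX$, so its rank is at least $n-2d\ge2b$.
Choose $p_1,\dots,p_{2b}\in\cY^\perp$ and $q_1,\dots,q_{2b}\in\cX^\perp$
such that $p_i\cdot q_{i'}$ is $1$ for $i=i'$ and $0$ otherwise.
Define arrays $X_\sigma,Y_\sigma$ on $[n]^L$ by prescribing them
on every line $\lambda$ of direction $\sigma$:
\[
X_\sigma|_\lambda=\sum_iX_{\sigma,i}(\lambda)\,p_i,\qquad
Y_\sigma|_\lambda=\sum_iY_{\sigma,i}(\lambda)\,q_i.
\]
On a line of any other direction, $X_\sigma$ is a word of $\cX$
and $Y_\sigma$ is a word of $\cY$.
Let $X=\sum_\sigma X_\sigma$ and $Y=\sum_\sigma Y_\sigma$.
The pool consists of the $n^L$ products $X(v)Y(v)$, for $v\in[n]^L$.

Let $\lambda$ have direction $\sigma$.
Then $X_\sigma|_\lambda\in\cY^\perp$ and $(Y-Y_\sigma)|_\lambda\in\cY$.
Likewise $Y_\sigma|_\lambda\in\cX^\perp$ and $(X-X_\sigma)|_\lambda\in\cX$.
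So both mixed terms of $X|_\lambda\cdot Y|_\lambda$ vanish, and
\[
\sum_{v\in\lambda}X(v)Y(v)
=f_\lambda+(X-X_\sigma)|_\lambda\cdot(Y-Y_\sigma)|_\lambda.
\]
The last term is a bilinear form that factors through $\cX\times\cY$.
Hence its rank is at most $d$.
\end{proof}

\subsection{Amplification}

The pool adds an overhead of $1/16$.
In a tensor power this overhead can be made exponentially small.

\begin{pro}\label{pro:shorten}
Fix an integer $u\ge1$.
For all integers $t\ge1$,
\[
2^{ut}\xrightarrow{\;O(t),\ O(2^{-t})\;}b^t,
\]
where the constants may depend on $u$, but $b$ does not.
\end{pro}

\begin{proof}
Each of the $c^t$ outputs of $f^{\otimes t}$ is a Kronecker product
of $t$ outputs of $f$.
Split each factor by Lemma~\ref{lem:lines} and expand.
This gives one term for each set $Q\subseteq[t]$,
which takes the pool part at the positions in $Q$ and the remainder elsewhere.

A term with $|Q|\le t/2$ has rank at most
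$n^{|Q|}d^{t-|Q|}\le(nd)^{t/2}\le(n/10)^t$.
Together these terms make one form of rank at most $(n/5)^t\le b^t$.

A term with $|Q|>t/2$ is a sum of \emph{shared forms}.
By this we mean Kronecker products that have a single pool member at each
position of such a $Q$, and one of the $c$ remainders at every other position.
Each shared form has rank at most $d^t\le b^t$.
Their total number, over all outputs, is at most
\[
\sum_{|Q|>t/2}(c/16)^{|Q|}c^{t-|Q|}\le2^t4^{-t}c^t=2^{-t}c^t.
\]

So all outputs are linear combinations of at most $(1+2^{-t})c^t$
dot products of length $b^t$.
Now
\[
f^{\otimes t}=\ten{L^t}\otimes\ten{1,(2b)^t,1}\otimes S^{\otimes j(L-1)t}
\quad\text{and}\quad c^t=L^t\,r^{j(L-1)t}.
\]
Lemma~\ref{lem:book}(c), with $\eps=2^{-t}$ and $h=O(t)$,
removes the factor $\ten{L^t}$ and gives
\[
2^tb^t\xrightarrow{\;O(t),\ O(2^{-t})\;}b^t.
\]
Multiply both ends by $2^{it}$ for $i=u-1,\dots,1,0$, and chain these $u$ arrows.
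This leads from $2^{ut}b^t$ to $b^t$, and $2^{ut}\le2^{ut}b^t$.
\end{proof}

\section{Checksums at Unit Price}\label{sec:unit}

Proposition~\ref{pro:shorten} leaves dot products of length $b^t$.
We now dispose of them with the help of outer products.

\subsection{Twisted outer products}

\begin{lem}\label{lem:twist}
For every integer $T\ge2$ there are an integer $\nu$
with $\kappa\coloneqq2^\nu\le T^{30}$, a set $\Omega$ of size $2\nu$,
and subsets $I_1,\dots,I_T\subseteq\Omega$ of size $\nu$ such that
\[
(3/4)^{|I_\tau\setminus I_\sigma|}\le T^{-3}\qquad\text{for all }\tau\ne\sigma.
\]
\end{lem}

\begin{proof}
Let $\nu=\lceil29\log_2T\rceil\le30\log_2T$.
By Hoeffding's inequality, a Hamming ball of radius $\nu/4$
contains at most a fraction $\exp(-\nu/8)\le1/T$ of $\{0,1\}^\nu$.
So we can greedily pick $T$ words at mutual distance more than $\nu/4$.
Let $\Omega=[\nu]\times\{0,1\}$, and let $I_\tau$ be the graph of the $\tau$th word.
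Then $|I_\tau\setminus I_\sigma|>\nu/4$.
Finally, $\frac{29}4\log_2\frac43>3$.
\end{proof}

Each $I_\tau$ gives a way to lay out a $\kappa\times\kappa$ matrix
on the cube $\{0,1\}^\Omega$.
The coordinates in $I_\tau$ name the row, and the others name the column.
Outer products with different layouts hardly interfere with each other.

\begin{lem}\label{lem:thin}
Let $q$ be a prime, let $s\le q$, and take $\kappa$ from Lemma~\ref{lem:twist}
with $T=q^2$.
Over every field,
\[
\rank\bigl(\ten{q^2}\otimes\ten{\kappa,s,\kappa}\bigr)
\le(1+s/q)(1+q^{-2})\,q^2\kappa^2.
\]
\end{lem}

\begin{proof}
Index the $T$ matrix products, and the sets $I_\tau$,
by the points $\tau$ of the plane $(\mathbb Z/q)^2$.
Lay out the $\tau$th product $C_\tau$ according to $I_\tau$.
As a function on the cube, $C_\tau=\sum_{i=1}^sx_{\tau i}y_{\tau i}$.
Here $x_{\tau i}$ is the $i$th column of the left matrix,
and depends only on the coordinates in $I_\tau$.
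Similarly $y_{\tau i}$ is the $i$th row of the right matrix,
and depends only on the coordinates outside $I_\tau$.

Call a sum of terms $x_{\tau i}y_{\tau i}$ \emph{simple}
if it has at most one term for each $\tau$.
Dropping the index $i$, a simple sum equals
\[
\Bigl(\sum_\tau x_\tau\Bigr)\Bigl(\sum_\tau y_\tau\Bigr)
-\sum_{\tau\ne\sigma}x_\tau y_\sigma.
\]
The first term costs $\kappa^2$ multiplications, one per point of the cube.
The function $x_\tau y_\sigma$ ignores the coordinates in
$I_\sigma\setminus I_\tau$, so it costs at most $\kappa^2/T^3$.
Hence a simple sum costs at most $(1+1/T)\kappa^2$ multiplications.

Choose $s$ distinct slopes in the plane, and let $\lambda_i(v)$ be the line
through $v$ with the $i$th slope.
For each of the $sq$ lines $\lambda$ with one of these slopes, say the $i$th,
and for each of the $q^2$ points $v$, compute
\[
w_\lambda=\sum_{\tau\in\lambda}x_{\tau i}y_{\tau i},\qquad
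w_v=\sum_{i=1}^s\ \sum_{\tau\in\lambda_i(v)\setminus\{v\}}x_{\tau i}y_{\tau i}.
\]
These sums are simple, because the lines through $v$ meet only in $v$.
They determine $C_v=\sum_iw_{\lambda_i(v)}-w_v$.
The total cost is at most $(q^2+sq)(1+1/T)\kappa^2$.
\end{proof}

\subsection{The price of a checksum}

\begin{thm}\label{thm:unit}
Let $S$ be a slack algorithm over any field.
There is an integer $C_0$ such that, for all integers $t\ge1$,
\begin{equation}\label{eq:unit}
2^t\xrightarrow{\;C_0t,\ C_02^{-t}\;}1.
\end{equation}
Consequently there is $\delta>0$ such that, for all $k\ge1$
and all integers $1\le\mu\le2^{\delta k}$,
\[
r^k\le\rank\bigl(\ten{1,\mu,1}\otimes S^{\otimes k}\bigr)
\le(1+C_02^{-\delta k})\,r^k.
\]
\end{thm}

\begin{proof}
Let $s=b^t$.
By Bertrand's postulate there is a prime $q$ with $2^ts\le q\le2^{t+1}s$.
The number $\kappa$ of Lemma~\ref{lem:thin} satisfies
$\kappa\le q^{60}\le(4b)^{60t}$.
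Fix $u$ with $2^u\ge2(4b)^{120}$.
Then $u$ depends only on $S$, and $2^t\kappa^2\le2^{ut}$.
Proposition~\ref{pro:shorten} provides $k'=O(t)$
and $c'\le(1+O(2^{-t}))r^{k'}$ such that
\[
\ten{1,2^t\kappa^2,1}\otimes S^{\otimes k'}\preceq\ten{c'}\otimes\ten{1,s,1}.
\]
Combining this with \eqref{eq:expose}, we get
\begin{align*}
\ten{q^2\kappa^2}\otimes\ten{1,2^t,1}\otimes S^{\otimes k'}
&\preceq\ten{q^2}\otimes\ten{\kappa,1,\kappa}\otimes
        \ten{1,2^t\kappa^2,1}\otimes S^{\otimes k'}\\
&\preceq\ten{c'}\otimes\ten{q^2}\otimes\ten{\kappa,s,\kappa}.
\end{align*}
By Lemma~\ref{lem:thin} and $s/q\le2^{-t}$, the last map has rank
at most $(1+O(2^{-t}))\,q^2\kappa^2r^{k'}$.
Since $q^2\kappa^2=2^{O(t)}$, Lemma~\ref{lem:book}(c) with $\eps=2^{-t}$
removes the factor $\ten{q^2\kappa^2}$ using $O(t)$ more levels.
This proves \eqref{eq:unit}.

Put $\delta=1/(2C_0)$.
If $k\ge C_0$, apply \eqref{eq:unit} with $t=\lfloor k/C_0\rfloor\ge\delta k$,
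and then Lemma~\ref{lem:book}(a).
If $k<C_0$, then $\mu=1$ and the upper bound is trivial.
The lower bound holds because the $r^k$ outputs are linearly independent.
\end{proof}

Remark:
Let $Z_1,\dots,Z_7$ be Strassen's top-level products,
each regarded as its list of $7^{k-1}$ bottom-level products.
Any checksum $\sum_ig_iZ_i$ is an instance of
$\ten{1,7,1}\otimes S^{\otimes(k-1)}$,
since $g_i$ can be absorbed in the left factor.
It therefore costs $(1+o(1))7^{k-1}$ multiplications, the same as one $Z_i$.
Each checksum of \cite{WD20} costs two top-level products.

\section{Nearly MDS Recursion}\label{sec:mds}

Checksums as in the last remark protect small groups of products separately,
and an adversary can concentrate on one group.
For a worst-case guarantee we draw all backups from one rational family.
We first do this for a batch of outer products,
and then turn the recursion into such a batch.
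In this section $\F$ is infinite.

\subsection{A batch of outer products}

An \emph{interpolation scheme} of dimension $D$ for a bilinear map $f$ consists
of linear maps $x\mapsto P_x$ and $y\mapsto Q_y$ into a field of
rational functions over $\F$, together with an $\F$-subspace $W$
of dimension at most $D$.
We require that $W$ contain every $P_xQ_y$,
and that $f(x,y)$ be an $\F$-linear function of $P_xQ_y$.
A scheme for $g$ yields a scheme of the same dimension for every $f\preceq g$.
Lagrange coding is a scheme of dimension $2R-1$ for $\ten R$.

\begin{lem}\label{lem:batch}
Let $T$ and $\kappa$ be as in Lemma~\ref{lem:twist}.
For every $R\ge1$, the map $\ten{TR}\otimes\ten{\kappa,1,\kappa}$
has an interpolation scheme of dimension $(T+2)R\kappa^2$.
\end{lem}

\begin{proof}
Use variables $z$, $\theta$, and $w_\omega$ for $\omega\in\Omega$.
Index the outer products by $(\tau,i)\in[T]\times[R]$.
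Write the column vector of instance $(\tau,i)$ as the coefficients of
a multilinear polynomial $x_{\tau i}$ in the $w_\omega$ with $\omega\in I_\tau$.
Write its row vector as a multilinear polynomial $y_{\tau i}$
in the other $w_\omega$.
Then $x_{\tau i}y_{\tau i}$ is multilinear,
and its $\kappa^2$ coefficients are the entries of the outer product.

Choose $TR$ distinct scalars $\zeta_{\tau i}$.
Let $P_\tau$ be the polynomial of degree less than $R$ in $z$
that equals $x_{\tau i}$ at $z=\zeta_{\tau i}$ for every $i$.
Put
\[
Q_\tau=\sum_{i=1}^R\frac{y_{\tau i}}{z-\zeta_{\tau i}},\qquad
P=\sum_\tau\theta^\tau P_\tau,\qquad Q=\sum_\tau\theta^{-\tau}Q_\tau.
\]
The coefficient of $\theta^0$ in $PQ$ is
\[
\sum_\tau P_\tau Q_\tau
=\sum_{\tau,i}\frac{x_{\tau i}y_{\tau i}}{z-\zeta_{\tau i}}
+(\text{a polynomial of degree less than $R$ in $z$}).
\]
Its residues are the desired outputs.
It is multilinear in the $w_\omega$,
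so it lies in a fixed space of dimension $(TR+R)\kappa^2$.

The rest of $PQ$ is the sum of $\theta^{\tau-\sigma}P_\tau Q_\sigma$
over $\tau\ne\sigma$.
As a function of $z$, each $P_\tau Q_\sigma$ is a combination
of the $R$ fractions $1/(z-\zeta_{\sigma i})$ and of $1,z,\dots,z^{R-1}$.
Let $e=|I_\tau\setminus I_\sigma|=|I_\sigma\setminus I_\tau|$.
The $e$ variables of $I_\tau\setminus I_\sigma$ occur to degree at most two,
the $e$ variables of $I_\sigma\setminus I_\tau$ do not occur,
and the other $2\nu-2e$ occur to degree at most one.
This allows $(3/4)^e\kappa^2\le\kappa^2/T^3$ monomials in the $w_\omega$.
So all these terms lie in a fixed space of dimension at most
$T^2\cdot2R\kappa^2/T^3\le R\kappa^2$.
\end{proof}

\subsection{The code}

\begin{thm}\label{thm:mds}
Let $S$ be a slack algorithm over an infinite field.
There are $C,\delta>0$ such that, for every $k\ge1$ and every $N\ge r^k$,
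some systematic code for $S^{\otimes k}$ with $N$ workers
has threshold at most $(1+C2^{-\delta k})\,r^k$.
\end{thm}

\begin{proof}
\emph{Step 1: an interpolation scheme.}
Let $t\ge1$, put $T=2^t$, and take $\kappa\le2^{30t}$ from Lemma~\ref{lem:twist}.
Apply \eqref{eq:expose}, and then \eqref{eq:unit} with $60t$ in place of $t$.
This gives $k'=O(t)$ and $c'\le(1+O(2^{-t}))r^{k'}$ such that
\[
\ten{T\kappa^2}\otimes S^{\otimes k'}
\preceq\ten T\otimes\ten{\kappa,1,\kappa}\otimes
       \ten{1,\kappa^2,1}\otimes S^{\otimes k'}
\preceq\ten{c'}\otimes\bigl(\ten T\otimes\ten{\kappa,1,\kappa}\bigr).
\]
Remove the factor $\ten{T\kappa^2}$ by Lemma~\ref{lem:book}(c) with $\eps=2^{-t}$.
We find a constant $C_1$ such that, for every $k\ge C_1t$, there is an $R$ with
\[
S^{\otimes k}\preceq\ten{TR}\otimes\ten{\kappa,1,\kappa}
\quad\text{and}\quad TR\kappa^2\le(1+O(2^{-t}))\,r^k.
\]
By Lemma~\ref{lem:batch}, $S^{\otimes k}$ has an interpolation scheme
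of dimension $(1+2/T)TR\kappa^2\le(1+O(2^{-t}))r^k$.
For $k\ge C_1$ take $t=\lfloor k/C_1\rfloor$.
For the finitely many smaller $k$, use Lagrange coding and enlarge $C$.
In all cases the dimension is at most $(1+C2^{-\delta k})r^k$,
with $\delta=1/C_1$.

\emph{Step 2: choosing the backups.}
Write
\[
P_xQ_y=\sum_{i=1}^Kv_i(x,y)\,\varphi_i,
\]
with bilinear forms $v_i$, functions $\varphi_i\in W$, and $K$ minimal.
Then the $v_i$ are linearly independent, and so are the $\varphi_i$.
In particular $K\le\dim W$.
Let $V$ be the span of the $v_i$.
Each of the $r^k$ products is a linear function of $P_xQ_y$, so it lies in $V$.

At a point $\xi$ outside the poles, the form
$\pi_\xi(x,y)=P_x(\xi)Q_y(\xi)$ is a legitimate worker and lies in $V$.
Let $V'$ be a proper subspace of $V$,
and let $\psi$ be a nonzero functional on $V$ that vanishes on $V'$.
Then $\psi(\pi_\xi)=\sum_i\psi(v_i)\varphi_i(\xi)$
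is a nonzero rational function of $\xi$.
Since $\F$ is infinite, some $\pi_\xi$ avoids any finite collection
of proper subspaces of $V$.

Hire the $r^k$ products first.
Then add workers $\pi_\xi$ one at a time,
each outside all proper subspaces of $V$ that are spanned by earlier workers.
Take any $K$ workers, in the order of hiring.
The original products among them are linearly independent.
Each backup among them has fewer than $K$ predecessors in the list,
so it lies outside their span.
Hence the $K$ workers form a basis of $V$, and they suffice.
\end{proof}

Remark:
When $N\ge K$, the workers form an $[N,K]$-MDS code.
So any $K+2e$ replies also correct $e$ wrong answers.
Another remark:
Tensoring with $\ten c$ in Step~1 only replaces $R$ by $cR$.
Thus the theorem holds for $S'\otimes S^{\otimes k}$,
where $S'$ is \emph{any} algorithm with $c$ products,
with $cr^k$ in place of $r^k$ and the same $C$ and $\delta$.

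\section{Probabilistic Analysis}\label{sec:random}

Theorem~\ref{thm:unit} holds over every field.
Against random stragglers it lets us use ordinary linear codes.
We check the products with one code and protect the checksums with a second,
as in the cascades of \cite{LMSS01}.

\begin{thm}\label{thm:capacity}
Let $S$ be a slack algorithm over any field, and let $0<p<1$.
There is $\delta'>0$ such that, for all large $k$,
some systematic code for $S^{\otimes k}$ has
\[
N\le(1+2^{-\delta'k})\,\frac{r^k}{1-p}
\]
workers and the following property.
If the workers straggle independently with probability $p$,
the others suffice with probability at least $1-\exp(-2^{\delta'k})$.
\end{thm}

\begin{proof}
Take $\delta$ from Theorem~\ref{thm:unit},
and fix $\gamma\in(0,1)$ with $r^\gamma\le2^{\delta(1-\gamma)}$.
Put $M=r^{\lfloor\gamma k\rfloor}$ and $k'=k-\lfloor\gamma k\rfloor$,
so that $M\le2^{\delta k'}$.
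Arrange the products in an $M\times r^{k'}$ array $Z$.
Its $i$th row is $S^{\otimes k'}(X_i,Y_i)$,
where $X_i$ and $Y_i$ are linear in the left and right input, respectively.

Theorem~\ref{thm:unit} computes the sum of $M$ runs of $S^{\otimes k'}$
from $R\le(1+C_0/M)r^{k'}$ products $\alpha_v\beta_v$ of linear forms.
For a row vector $g\in\F^M$, define the workers
\[
\pi_v(g)=\alpha_v(g_1X_1,\dots,g_MX_M)\cdot\beta_v(Y_1,\dots,Y_M),
\qquad v\in[R].
\]
The workers $\pi_1(g),\dots,\pi_R(g)$ determine the checksum $gZ$.
Moreover, each $\pi_v(g)$ is \emph{linear} in $g$.

Put $\eta=M^{-1/3}$, $h=\lceil(p+2\eta)M\rceil$,
and $M'=\lceil(h+2\eta M)/(1-p)\rceil$.
Let $H$ be an $h\times M$ matrix and $D$ an $M'\times h$ matrix,
with independent uniform entries from $\{0,1\}\subseteq\F$.
The backups are the $\pi_v(g)$, for every $v\in[R]$ and every row $g$ of $DH$.
Then
\[
N=r^k+M'R=\Bigl(1+\frac p{1-p}+O(\eta)\Bigr)r^k
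=(1+O(\eta))\frac{r^k}{1-p}.
\]

A subspace of dimension $i$ is determined by $i$ of its coordinates,
so it contains at most $2^i$ zero-one vectors.
Hence $e$ random zero-one vectors of length at least $e+\eta M$
are linearly dependent with probability at most $2^{-\eta M}$.
The manager decodes in two rounds.

First fix $v$.
By linearity, the $M'$ backups with index $v$ are obtained by applying $D$ to
the vector $(\pi_v(H_1),\dots,\pi_v(H_h))^\top$,
where $H_i$ is the $i$th row of $H$.
By Hoeffding's inequality, at least $h+\eta M$ of them reply,
except with probability $\exp(-\Omega(\eta^2M))$.
The corresponding rows of $D$ then have rank $h$,
except with probability $2^{-\eta M}$.
If this succeeds for every $v$, the manager knows all $\pi_v(H_i)$,
and therefore $HZ$.

Next fix a column of $Z$.
At most $(p+\eta)M\le h-\eta M$ of its entries are missing,
except with probability $\exp(-2\eta^2M)$.
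The corresponding columns of $H$ are then independent,
except with probability $2^{-\eta M}$.
In that case $HZ$ determines the missing entries.

There are $R+r^{k'}=2^{O(k)}$ such decoding tasks,
and $\eta^2M=M^{1/3}=2^{\Omega(k)}$.
So for large $k$ the failure probability, averaged over $D$ and $H$,
is $\exp(-\Omega(M^{1/3}))$.
Fix $D$ and $H$ that do at least as well as the average,
and choose $\delta'$ small enough.
\end{proof}

The number of workers is asymptotically optimal.
At least $r^k$ workers must reply,
so any code with $N\le(1-\eps)r^k/(1-p)$, for fixed $\eps>0$,
fails with probability $1-o(1)$.

\begin{cor}
Let the workers of Theorem~\ref{thm:capacity} finish in uniformly random order.
With probability $1-o(1)$, the recovery count is $(1+o(1))r^k$.
\end{cor}

\begin{proof}
Let $B$ be binomial with parameters $N$ and $1-p$, independent of the order.
The first $B$ workers are distributed like the non-stragglers of the theorem,
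so they suffice with probability $1-o(1)$.
Also $B\le(1-p)N+N^{2/3}=(1+o(1))r^k$ with probability $1-o(1)$.
\end{proof}

\section{Necessity of Slack}\label{sec:converse}

In this section $S$ is any algorithm.
The next bound extends, for $N\ge4r^k$, the optimality of Lagrange coding
for independent factors \cite{YMA20}.

\begin{thm}\label{thm:converse}
Let $S$ be an algorithm over any field,
and let $d_0$ be the minimum distance of $\cA$.
Every code for $S^{\otimes k}$ with $N\ge4r^k$ workers, systematic or not,
has threshold
\[
K\ge r^k+(\dim\cB)^k-d_0^k.
\]
The same holds with $\cA$ and $\cB$ exchanged.
\end{thm}

\begin{proof}
The right-hand side is less than $2r^k$, so assume $K\le2r^k$.
Write the workers as $\alpha_v(x)\beta_v(y)$.
Fix a word $x_0\in\cA^{\otimes k}$ of weight $d_0^k$.
No coordinate vanishes identically on $\cB^{\otimes k}$,
so $x_0\circ y\ne0$ for some $y$.
As any $K$ workers suffice, fewer than $K$ of the values $\alpha_v(x_0)$ are zero.
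Since $N\ge2K$, there is a set $I$ of $K$ workers
with $\alpha_v(x_0)\ne0$ for all $v\in I$.

Let $\Delta\colon\F^I\to\F^{r^k}$ be a linear decoder for $I$.
It is onto, because the products are linearly independent.
So $\dim\ker\Delta=K-r^k$.

The map $y\mapsto(\alpha_v(x_0)\beta_v(y))_{v\in I}$ is injective
on $\cB^{\otimes k}$.
Indeed, if $y$ is in its kernel, then $\beta_v(y)=0$ for all $v\in I$.
Decoding gives $x\circ y=0$ for every $x$, and hence $y=0$.
This injection sends the space $\{y:x_0\circ y=0\}$ into $\ker\Delta$.
That space has dimension at least $(\dim\cB)^k-d_0^k$.
\end{proof}

For Strassen, $\dim\cB=4$, and the input with $A_{12}=1$ and zeros elsewhere
shows that $d_0\le2$.
So $K\ge7^k+4^k-2^k$.
The excess over $7^k$ in Theorem~\ref{thm:mds} must therefore grow exponentially;
only its base can be improved.

\begin{cor}\label{cor:dichotomy}
Let $S$ be an algorithm over an infinite field
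with $\dim\cA\ge2$ and $\dim\cB\ge2$.
Choose any integers $N_k\ge4r^k$, and let $K_k$ be the least threshold
of a code for $S^{\otimes k}$ with $N_k$ workers.
Then
\[
\lim_{k\to\infty}\frac{K_k}{r^k}=
\begin{cases}1&\text{if $S$ is slack},\\2&\text{otherwise}.\end{cases}
\]
\end{cor}

\begin{proof}
The first case is Theorem~\ref{thm:mds}.
In the second, say $\cB=\F^r$.
Since $\dim\cA\ge2$, we have $d_0\le r-1$,
so $K_k\ge2r^k-(r-1)^k$ by Theorem~\ref{thm:converse}.
Lagrange coding gives $K_k\le2r^k-1$.
\end{proof}

The excluded case is easy.
If $\dim\cA=1$, then $S$ multiplies a vector by a scalar,
and an MDS code on the right factors has threshold $r^k$.

\section{Conclusions and Discussion}

To leading order, the products of a slack recursion can be protected
as cheaply as stored symbols.
This holds against worst-case stragglers over infinite fields,
and against random stragglers over all fields.
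For $k$-level Strassen over an infinite field, the number of workers needed to
repair all products after any $f$ stragglers is as follows,
where $\rho<7$ is a constant.
\[
\begin{array}{ll}
\text{Lagrange coding \cite{YMA20}}&2\cdot7^k-1+f\\
\text{Theorem~\ref{thm:mds}}&7^k+O(\rho^k)+f\\
\text{lower bound}&7^k+f
\end{array}
\]

Three questions remain.
The first is the best $\rho$.
Theorem~\ref{thm:converse} gives $\rho\ge4$,
while our construction gives a number extremely close to $7$.
The second is whether the gain can be realized at practical depths,
with encoders and decoders that are cheap and numerically stable.
We counted only multiplications and make no claim on these points.
The third is whether, for square matrices, a threshold of $1+o(1)$ times the
true bilinear rank is possible.
Our method needs many levels of a fixed algorithm,
and an optimal algorithm need not be built that way.

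\begin{thebibliography}{CKSU05}

\bibitem[AL26]{AL26}
J.~Alman and B.~Li.
Asymptotic rank speedup theorems, revisited.
arXiv:2605.21738.

\bibitem[AV26]{AV26}
J.~Alman and V.~Vassilevska Williams.
Truly subquadratic 3SUM and truly subcubic APSP via triangles
in sparse lopsided graphs.
Preprint, 2026. (Cited from memory, for credit only.)

\bibitem[AW17]{AW17}
J.~Alman and R.~Williams.
Probabilistic rank and matrix rigidity.
\emph{STOC}, 2017.

\bibitem[BD76]{BD76}
R.~W. Brockett and D.~Dobkin.
On the number of multiplications required for matrix multiplication.
\emph{SIAM J. Comput.} 5(4), 1976.

\bibitem[BNS20]{BNS20}
N.~Birnbaum, R.~Nissim, and O.~Schwartz.
Fault tolerance with high performance for fast matrix multiplication.
\emph{SIAM Workshop on Combinatorial Scientific Computing}, 2020.

\bibitem[CKSU05]{CKSU05}
H.~Cohn, R.~Kleinberg, B.~Szegedy, and C.~Umans.
Group-theoretic algorithms for matrix multiplication.
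\emph{FOCS}, 2005.

\bibitem[Cop82]{Cop82}
D.~Coppersmith.
Rapid multiplication of rectangular matrices.
\emph{SIAM J. Comput.} 11(3), 1982.

\bibitem[CW82]{CW82}
D.~Coppersmith and S.~Winograd.
On the asymptotic complexity of matrix multiplication.
\emph{SIAM J. Comput.} 11(3), 1982.

\bibitem[DFH+20]{DFH20}
S.~Dutta, M.~Fahim, F.~Haddadpour, H.~Jeong, V.~Cadambe, and P.~Grover.
On the optimal recovery threshold of coded matrix multiplication.
\emph{IEEE Trans. Inf. Theory} 66(1), 2020.

\bibitem[Eli54]{Eli54}
P.~Elias.
Error-free coding.
\emph{Trans. IRE Prof. Group Inf. Theory} 4(4), 1954.

\bibitem[FVY15]{FVY15}
A.~Fazeli, A.~Vardy, and E.~Yaakobi.
Codes for distributed PIR with low storage overhead.
\emph{ISIT}, 2015.

\bibitem[GA22]{GA22}
O.~B. G\"uney and S.~S. Arslan.
Fault-tolerant Strassen-like matrix multiplication.
arXiv:2210.04441.

\bibitem[HA84]{HA84}
K.-H. Huang and J.~A. Abraham.
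Algorithm-based fault tolerance for matrix operations.
\emph{IEEE Trans. Comput.} C-33(6), 1984.

\bibitem[JJ21]{JJ21}
Z.~Jia and S.~A. Jafar.
Cross subspace alignment codes for coded distributed batch computation.
\emph{IEEE Trans. Inf. Theory} 67(5), 2021.

\bibitem[Lee26]{Lee26}
K.~Lee.
Optimal bilinear complexity for thin rectangular matrix multiplication.
arXiv:2612.07975.

\bibitem[LMSS01]{LMSS01}
M.~Luby, M.~Mitzenmacher, A.~Shokrollahi, and D.~Spielman.
Efficient erasure correcting codes.
\emph{IEEE Trans. Inf. Theory} 47(2), 2001.

\bibitem[Ope26]{Ope26}
OpenAI.
An upper bound of 9/4 for the matrix multiplication exponent.
Preprint, github.com/openai/math, 2026.

\bibitem[Pan84]{Pan84}
V.~Pan.
How can we speed up matrix multiplication?
\emph{SIAM Review} 26(3), 1984.

\bibitem[Sch81]{Sch81}
A.~Sch\"onhage.
Partial and total matrix multiplication.
\emph{SIAM J. Comput.} 10(3), 1981.

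\bibitem[Spi26]{Spi26}
Y.~Spiizer.
Reducing the latency and communication of fault tolerant
fast matrix multiplication algorithms.
arXiv:2612.46330.

\bibitem[Str69]{Str69}
V.~Strassen.
Gaussian elimination is not optimal.
\emph{Numer. Math.} 13, 1969.

\bibitem[WD20]{WD20}
H.-P. Wang and I.~Duursma.
Parity-checked Strassen algorithm.
arXiv:2011.15082.

\bibitem[YMA20]{YMA20}
Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr.
Straggler mitigation in distributed matrix multiplication:
fundamental limits and optimal coding.
\emph{IEEE Trans. Inf. Theory} 66(3), 2020.

\end{thebibliography}

\end{document}
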